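\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\xf}{x_{\rm tot}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Market Clearing in a
Network-Constrained Demand Response Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Shomalzadeh, Scherpen and Monshizadeh proposed a decentralized
algorithm that steers a network-constrained demand response market to its
variational Generalized Nash Equilibrium (v-GNE). Their convergence proof
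combines a strong monotonicity estimate with the theory of operator
splitting. This paper gives a proof that uses neither. One identity and the
triangle inequality control the pseudo-gradient, and a telescoping sum then
yields convergence, with the rate $\mathcal O(1/k)$ for the smallest squared
step. We assume convex costs with Lipschitz derivatives, convex network
constraints and Slater's condition. For $N$ consumers, our conditions on the
price sensitivity and on the step sizes are each weaker than the original
ones by a factor of at least $N-1$. We make explicit two requirements that
the original proof uses tacitly: the Lipschitz bound must cover all
allocations that the algorithm can visit, and unequal bid step sizes call for
a weighted projection. Two examples show that the statement is false if
either requirement is dropped.
\end{abstract}

\begin{IEEEkeywords}
Demand response, generalized Nash equilibrium, supply function bidding,
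primal--dual algorithm.
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}lp{0.72\columnwidth}@{}}
\multicolumn{2}{@{}l}{\textbf{Abbreviations and sets}}\\
DSO & Distribution System Operator\\
PoA & Price of Anarchy\\
$X,\Psi$ & allocations and bids acceptable to the DSO\\
$\Theta,K$ & those that also respect consumer capacities\\
\multicolumn{2}{@{}l}{\textbf{Parameters}}\\
$N,c$ & number of consumers, ratio $(N-1)/N$\\
$\alpha$ & slope of the supply functions\\
$\kappa$ & Lipschitz constant of the marginal costs\\
$\xf,\hat x_n$ & required flexibility, capacity of consumer $n$\\
$\rho_n,\nu_n$ & bid and dual step sizes of consumer $n$\\
\multicolumn{2}{@{}l}{\textbf{Variables}}\\
$\beta_n,x_n,\gamma_n$ & bid, allocation, dual variable of consumer $n$\\
$\lambda$ & clearing price
\end{tabular}

\section{Introduction}
\IEEEPARstart{A}{utility} company can cover an energy imbalance by buying
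flexibility from its consumers. Such a market has to cope with strategic
bids, with the limits of the distribution network, and with costs and
capacities that are private. Chen, Shomalzadeh, Scherpen and Monshizadeh
\cite{source} model it as a generalized Nash game and clear it by an
iteration among the consumers, the utility company and the Distribution
System Operator (DSO). Their main theorem \cite[Prop.~3]{source} asserts that
the bids converge to the unique variational Generalized Nash Equilibrium
(v-GNE), and that the smallest squared step up to time $k$ is
$\mathcal O(1/k)$. We give a simpler proof of this theorem, including the
existence and uniqueness of the equilibrium.

Equilibria of supply function bidding are often described by a convex program
with modified costs \cite{johari,li}. The bidding rule considered here comes
from the energy sharing game of \cite{sharing}, where the equilibrium solves
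such a program and the price is an average of marginal disutilities. The
program for the present game appears in \cite[Lemma~2]{source}, which uses it
to measure the efficiency loss. We read the same calculation in both
directions, so that it also gives existence and uniqueness.

The clearing iteration is a primal--dual method of Condat--V\~u type
\cite{condat,vu}, known in games as preconditioned forward--backward
splitting \cite{yi,bg18}. To analyze it, \cite{source} proves strong
monotonicity of the pseudo-gradient by applying Gershgorin's theorem to its
symmetrized Jacobian, proves a separate Lipschitz bound, and invokes an
existence theorem for variational inequalities. The rest is delegated to
\cite{bg18}. There, the two bounds are converted into cocoercivity, a sum of
operators is shown to be maximally monotone, both properties are transferred
to another metric, and the theorems on composing and iterating averaged
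operators are applied.

It is known that cocoercivity alone suffices for this kind of iteration
\cite{vu,bg20}. The follow-up \cite{followup} proves cocoercivity of an
extended mapping for a version of this game with quadratic costs, and treats
a different algorithm by averaged operators. The recent Lyapunov analysis
\cite{lipavel} concerns an iteration without extrapolation and assumes strong
monotonicity. Direct telescoping proofs for primal--dual methods are also
known \cite{heyuan,cp,valkonen,nurbekyan}, and the last part of our proof
follows them. In particular, its quadratic form is that of He and Yuan
\cite{heyuan}, the gradient step is handled by a three-point inequality as in
\cite{valkonen}, and the cluster point argument is the classical one
associated with Opial \cite{opial}. We claim no novelty for these devices.

This paper contributes the following.
\begin{itemize}
\item \textit{One estimate for the game:} An identity shows that the
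pseudo-gradient is a multiple of the identity map plus a nonexpansive map,
scaled by the same factor, whenever $\alpha\kappa\le2$
(Lemma~\ref{lem:key}). This replaces the Jacobian, the eigenvalue bounds,
strong monotonicity and the Lipschitz estimate.
\item \textit{An elementary proof on a larger range:} Beyond compactness and
first-order optimality, the only outside result we use is the Lagrange
multiplier rule. The restriction $\alpha\kappa<2/(N-1)$ of \cite{source}
becomes $\alpha\kappa\le2$, and the threshold in the step size condition
drops by a factor exceeding $N-1$ (Proposition~\ref{prop:conv}).
\item \textit{Two corrections to the statement:} Read literally,
\cite[Prop.~3]{source} allows a Euclidean projection with unequal bid step
sizes, and marginal costs that obey the Lipschitz bound only up to capacity.
Each allowance admits a counterexample. We prove the theorem for the
projection and the Lipschitz domain that its original proof uses
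(Remarks~\ref{rem:lip} and~\ref{rem:proj}).
\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:game} treats
the equilibrium. Section~\ref{sec:alg} states the algorithm and the
convergence theorem. Section~\ref{sec:case} contains the examples, and
Section~\ref{sec:concl} concludes. The Appendix proves Lemma~\ref{lem:key}
and Proposition~\ref{prop:conv}.

\textit{Notation and preliminaries:}
The norm $\|\cdot\|$ is Euclidean, $\|y\|_M^2=y^\top My$, $\one$ is the
all-ones vector, and $\col$ stacks vectors. Vector inequalities are
componentwise. We use two textbook facts about a convex set
$S\subseteq\R^N$ and a point $y^*\in S$ \cite[Chs.~7 and~8]{luenberger}.

\emph{First-order optimality.} The point $y^*$ minimizes a differentiable
convex function $\varphi$ on $S$ if and only if
$(y-y^*)^\top\nabla\varphi(y^*)\ge0$ for all $y\in S$.

\emph{Multiplier rule.} Let $\varphi:\R^N\to\R$ and $g:\R^N\to\R^N$ be
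affine, with $g(y)<0$ for some $y\in S$. Then $y^*$ is a minimizer of
$\varphi$ on $\{y\in S\mid g(y)\le0\}$ if and only if $g(y^*)\le0$ and there
is $\gamma\ge0$ such that $\gamma^\top g(y^*)=0$ and $y^*$ minimizes
$\varphi+\gamma^\top g$ on $S$.

\section{System model}\label{sec:model}
\subsection{Market model}
The utility company buys a total flexibility $\xf\ge0$ from $N\ge2$ active
consumers. Consumer $n$ bids the intercept $\beta_n\in\R$ of the supply
function $x_n=\alpha\lambda+\beta_n$, where the price sensitivity $\alpha>0$
is fixed. Clearing the market at $\one^\top x=\xf$ gives
\begin{equation}\label{eq:clear}
\lambda=\frac{\xf-\one^\top\beta}{\alpha N},\qquad
x=A\beta+\frac{\xf}{N}\one,
\end{equation}
where $A=I-\one\one^\top/N$ is the orthogonal projector onto $\one^\perp$.
Conversely, each pair $(x,\lambda)$ with $\one^\top x=\xf$ comes from exactly
one bid vector,
\begin{equation}\label{eq:inverse}
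\beta=x-\alpha\lambda\one .
\end{equation}
We write $x(\beta)$ when the dependence matters. Superscripts carry over, so
that $x^*$ and $\lambda^*$ belong to $\beta^*$.

\subsection{Physical network model}
Let $X$ consist of the allocations $x\ge0$ with $\one^\top x=\xf$ that the
network can carry. In \cite{source}, this means that some voltage magnitudes
$v$ and angles $\theta$ within given bounds satisfy linear power flow
equations and convex quadratic line limits. The admissible triples
$(x,v,\theta)$ form a compact convex set, and so does its projection $X$. We
need nothing else about the network. From now on, $X$ is any closed convex
subset of the simplex $\{x\ge0\mid\one^\top x=\xf\}$.

\section{Game formulation and analysis}\label{sec:game}
\subsection{Game formulation}
Consumer $n$ has a cost function $C_n$ and a capacity $\hat x_n$. It chooses
$\beta_n$ to minimize $J_n=C_n(x_n)-\lambda x_n$ under the shared constraint
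$\beta\in K$, where
\[
\Theta=\{x\in X\mid x\le\hat x\},\qquad
K=\{\beta\mid x(\beta)\in\Theta\}.
\]
The DSO does not know the capacities. It enforces only membership in the
closed convex set $\Psi=\{\beta\mid x(\beta)\in X\}$.

\begin{assumption}\label{ass}
Each $C_n:\R\to\R$ is convex and differentiable, and $C_n'$ is
$\kappa$-Lipschitz on $[0,\xf]$, with $\kappa>0$. Some $x\in X$ satisfies
$x<\hat x$.
\end{assumption}

\begin{remark}\label{rem:lip}
In \cite{source} the Lipschitz bound is stated on $[0,\hat x_n]$. The
iterates may exceed the capacities, however, and the proof there uses the
bound on all of $\Psi$. Section~\ref{sec:exlip} shows that the bound on
$[0,\hat x_n]$ alone is insufficient. No game of \cite{source} is lost:
continuing $C_n$ by its tangent lines outside $[0,\hat x_n]$ leaves the game
unchanged and makes the bound global. Each consumer can do this privately.
\end{remark}

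Put $c=(N-1)/N$ and define the modified total cost
\[
D(x)=\sum_{n}D_n(x_n),\qquad
D_n(s)=C_n(s)+\frac{s^2}{2\alpha(N-1)}.
\]
Since $\partial x_n/\partial\beta_n=c$ and
$\partial\lambda/\partial\beta_n=-1/(\alpha N)$, the pseudo-gradient
$F=\col(\partial J_n/\partial\beta_n)$ is
\begin{equation}\label{eq:F}
F(\beta)=c\,\big(\nabla D(x)-\lambda\one\big).
\end{equation}
A v-GNE is a point $\beta^*\in K$ such that
\begin{equation}\label{eq:vi}
(\beta-\beta^*)^\top F(\beta^*)\ge0\qquad\forall\,\beta\in K.
\end{equation}
As $J_n$ is convex in $\beta_n$, no consumer gains from a feasible unilateral
deviation at such a point. The next lemma is the only estimate on $F$ that we
need.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold, let $\alpha\kappa\le2$, and put
$\kappa_F=c(\kappa+1/\alpha)$. Then $2F-\kappa_FI$ is $\kappa_F$-Lipschitz on
$\Psi$. Consequently, for any three points $\beta,\beta^+,\beta^*\in\Psi$,
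\begin{equation}\label{eq:three}
(\beta^+-\beta^*)^\top\big(F(\beta)-F(\beta^*)\big)
\ge-\frac{\kappa_F}{4}\|\beta^+-\beta\|^2 .
\end{equation}
\end{lemma}

See the Appendix for the proof. The equilibrium itself can be read off from
\eqref{eq:F}, without any estimate.

\begin{proposition}\label{prop:eq}
Under Assumption~\ref{ass}, the game has exactly one v-GNE for every
$\alpha>0$. It is $\beta^*=x^*-\alpha\lambda^*\one$, where
\begin{equation}\label{eq:char}
x^*=\argmin_{x\in\Theta}D(x),\qquad
\lambda^*=\frac1N\one^\top\nabla D(x^*).
\end{equation}
\end{proposition}
\begin{proof}
For $\beta,\beta^*\in K$ we have $\one^\top(x-x^*)=0$, so
\eqref{eq:inverse} and \eqref{eq:F} give
\begin{multline*}
c^{-1}(\beta-\beta^*)^\top F(\beta^*)=(x-x^*)^\top\nabla D(x^*)\\
-\alpha(\lambda-\lambda^*)\big(\one^\top\nabla D(x^*)-N\lambda^*\big).
\end{multline*}
As $\beta$ ranges over $K$, the pair $(x,\lambda)$ ranges over
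$\Theta\times\R$. Hence \eqref{eq:vi} holds if and only if the last factor
vanishes and $x^*$ minimizes $D$ on $\Theta$. The strictly convex function
$D$ has exactly one minimizer on this nonempty compact convex set.
\end{proof}

\subsection{Efficiency analysis}
The efficiency bound of \cite[Prop.~2]{source} now holds for every
$\alpha>0$, by the argument given there. Let $\bar x$ minimize
$C(x)=\sum_nC_n(x_n)$ on $\Theta$, and suppose that $\xf>0$ and
$C(\bar x)>0$. Then $C(x^*)<D(x^*)\le D(\bar x)$, that is,
\[
\mathrm{PoA}=\frac{C(x^*)}{C(\bar x)}
<1+\frac{\|\bar x\|^2}{2\alpha(N-1)\,C(\bar x)} .
\]
The bound improves as $\alpha(N-1)$ grows. The convergence theorem of
\cite{source} keeps this product below $2/\kappa$, whereas the one below
lets it reach $2(N-1)/\kappa$.

\section{Algorithm design}\label{sec:alg}
Algorithm~\ref{alg} is the clearing method of \cite{source}, with the bid
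update rewritten by \eqref{eq:F} and with the norm in the DSO's step
specified as explained in Remark~\ref{rem:proj}. Consumer $n$ has step sizes
$\rho_n,\nu_n>0$ and a dual variable $\gamma_n$ for its capacity. We write
$R=\diag(\rho_n)$, $V=\diag(\nu_n)$, $\bar\rho=\max_n\rho_n$ and
$\bar\nu=\max_n\nu_n$.

\begin{algorithm}
\caption{Decentralized market clearing}\label{alg}
Start from any $\beta^0\in\R^N$ and $\gamma^0\ge0$. For $k=0,1,\dots$:
\begin{enumerate}
\item The consumers propose
\[
\tilde\beta^{k+1}=\beta^k-R\big(F(\beta^k)+A\gamma^k\big).
\]
\item The DSO corrects the proposal to
\begin{equation}\label{eq:dso}
\beta^{k+1}=\argmin_{z\in\Psi}\|z-\tilde\beta^{k+1}\|^2_{R^{-1}} .
\end{equation}
\item The utility company announces $\lambda^{k+1}$ from \eqref{eq:clear}.
\item The consumers set, componentwise,
\[
\gamma^{k+1}=\max\big\{0,\ \gamma^k+V(2x^{k+1}-x^k-\hat x)\big\}.
\]
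\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:proj}
If the $\rho_n$ are equal, \eqref{eq:dso} is the Euclidean projection printed
in \cite{source}. If they differ, the forward--backward iteration analyzed in
the appendix of \cite{source} is still \eqref{eq:dso}. It then need not agree
with the Euclidean projection, because $\Psi$ is not a product of intervals.
Section~\ref{sec:exproj} shows that the Euclidean version can fail.
\end{remark}

The main result is the following.

\begin{proposition}\label{prop:conv}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:cond}
\alpha\kappa\le2,\qquad \frac{\kappa_F}{2}<\frac1{\bar\rho}-\bar\nu .
\end{equation}
Then the iterates $\omega^k=\col(\beta^k,\gamma^k)$ of Algorithm~\ref{alg}
converge to a point $\col(\beta^*,\gamma^*)$, where $\beta^*$ is the v-GNE
and $\gamma^*$ is a multiplier for the constraints $x\le\hat x$. Moreover,
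\begin{equation}\label{eq:rate}
\min_{0\le j\le k}\|\omega^{j+1}-\omega^j\|^2=\mathcal O(1/k).
\end{equation}
\end{proposition}

The proof is in the Appendix.

\begin{remark}
With the same $\kappa_F$, the hypotheses of \cite[Prop.~3]{source} are
\begin{equation}\label{eq:old}
\eta_F:=\frac1{\alpha N}-\frac{c\kappa}{2}>0,\qquad
\frac{\kappa_F^2}{2\eta_F}<\frac1{\bar\rho}-\bar\nu .
\end{equation}
The first says that $\alpha\kappa<2/(N-1)$. Also
$\kappa_F>c/\alpha>(N-1)\eta_F$, so
$\kappa_F^2/(2\eta_F)>(N-1)\kappa_F/2$. Thus \eqref{eq:old} implies
\eqref{eq:cond}, with a factor $N-1$ to spare in each condition.
\end{remark}

\section{Case study}\label{sec:case}
The examples below concern the hypotheses of Proposition~\ref{prop:conv} and
play no part in its proof. In all of them the network limits are slack, so
$X$ is the whole simplex. The first two have $N=2$,
$\alpha=\kappa=\xf=1$, $\bar\rho=1/4$ and $\nu_1=\nu_2=1$. Then $\kappa_F=1$
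and $\eta_F=1/4$, so \eqref{eq:old} holds. Both satisfy all the assumptions
printed in \cite{source}.

\subsection{Euclidean projection with unequal step sizes}\label{sec:exproj}
Take $C_1(s)=s$, $C_2(s)=4s$, $\hat x=(2,2)$ and
$(\rho_1,\rho_2)=(1/4,1/5)$. By \eqref{eq:char}, $x^*=(1,0)$,
$\lambda^*=3$ and $F(\beta^*)=(-1/2,1/2)$. Start from $\beta^0\in\Psi$ and
$\gamma^0=0$, and use the Euclidean norm in \eqref{eq:dso}. All allocations
lie in $[0,1]^2$, so $\gamma^k=0$ for all $k$. Since $\Psi$ is invariant
under translation along $\one$, the Euclidean projection preserves the sum of
the bids. Hence
\[
\one^\top(\beta^{k+1}-\beta^k)=-\one^\top RF(\beta^k).
\]
If $\beta^k\to\beta^*$, the left side would tend to $0$ and the right side to
$1/40$. The bids therefore do not converge to the v-GNE.

\subsection{Steep costs beyond capacity}\label{sec:exlip}
Take $\rho_n=1/4$, $\hat x_n=3/4$ and
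$C_n(s)=s+80\max\{s-3/4,0\}^3$ for $n=1,2$. These costs are convex and twice
continuously differentiable, and $C_n'$ is constant on $[0,\hat x_n]$. Start
from $x^0=(1,0)$ and $\gamma^0=(5/4,0)$. Since $D_1'(1)=17$ and $D_2'(0)=1$,
the proposed bids would allocate
\[
1-\tfrac18\big(\tfrac12(17-1)+\tfrac54\big)<0
\]
to the first consumer. The DSO thus returns $x^1=(0,1)$, and then
$\gamma^1=(0,5/4)$. This is the initial pair $(x^0,\gamma^0)$ with the
consumers exchanged, so the allocations alternate forever.

\subsection{The step size threshold}
Take any number of identical consumers with $\hat x_n>\xf/N$, equal initial
bids, $\rho_n=\rho$ and $\gamma^0=0$. Then $x^k=x^*$ and $\gamma^k=0$ for all
$k$, while
\[
\lambda^{k+1}-\lambda^*=(1-\rho c/\alpha)(\lambda^k-\lambda^*).
\]
Convergence from $\lambda^0\ne\lambda^*$ requires $1/\rho>c/(2\alpha)$. So
the threshold $\kappa_F/2$ in \eqref{eq:cond} cannot be lowered by more than
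the factor $1+\alpha\kappa\le3$.

\section{Conclusion}\label{sec:concl}
Splitting a bid vector into an allocation and a price gives both the
equilibrium of the game and the one estimate needed for convergence. Under
Assumption~\ref{ass}, and with the DSO's projection weighted by the inverse
bid step sizes, this proves the convergence theorem of \cite{source} by
elementary means and on a larger range of parameters. We do not claim that
the restriction $\alpha\kappa\le2$ is necessary.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Split $u=\beta-\beta^*$ into the orthogonal parts $p=x-x^*$ and
$q=-\alpha(\lambda-\lambda^*)\one$. By Assumption~\ref{ass},
$C_n'(x_n)-C_n'(x_n^*)=g_np_n$ for some $g_n\in[0,\kappa]$. With
$G=\diag(g_n)$, \eqref{eq:F} gives
\[
\Delta:=F(\beta)-F(\beta^*)
=c\,Gp+\frac c\alpha\Big(\frac{p}{N-1}+q\Big),
\]
and therefore
\[
2\Delta-\kappa_Fu=c\,(2G-\kappa I)p
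+\frac c\alpha\Big(\frac{3-N}{N-1}\,p+(1-\alpha\kappa)\,q\Big).
\]
The diagonal matrix $2G-\kappa I$ has entries in $[-\kappa,\kappa]$. In the
last bracket, $p\perp q$ and both coefficients lie in $[-1,1]$. The triangle
inequality gives the first claim:
\[
\|2\Delta-\kappa_Fu\|\le c\kappa\|u\|+\frac c\alpha\|u\|=\kappa_F\|u\|.
\]
For $w=\beta^+-\beta^*$ it follows that
\[
2w^\top\Delta\ge\kappa_F\big(w^\top u-\|w\|\|u\|\big)
\ge-\frac{\kappa_F}2\|w-u\|^2,
\]
which is \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
For $k\ge1$ the iterates lie in the closed set $\Omega=\Psi\times\R^N_+$. One
round of the algorithm is a continuous map $\omega\mapsto\omega^+$ of
$\Omega$ into itself. By first-order optimality for its two projections, the
point $\omega^+\in\Omega$ is characterized by
\begin{equation}\label{eq:step}
\begin{aligned}
(\beta'-\beta^+)^\top\big[R^{-1}(\beta^+-\beta)+F(\beta)+A\gamma\big]&\ge0,\\
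(\gamma'-\gamma^+)^\top\big[V^{-1}(\gamma^+-\gamma)-2x^++x+\hat x\big]&\ge0
\end{aligned}
\end{equation}
for all $\omega'=\col(\beta',\gamma')\in\Omega$.

\emph{Fixed points.} By \eqref{eq:step}, a point $\omega^*\in\Omega$ is fixed
if and only if, for all $\omega'\in\Omega$,
\begin{equation}\label{eq:fix}
\begin{aligned}
(\beta'-\beta^*)^\top\big[F(\beta^*)+A\gamma^*\big]&\ge0,\\
(\gamma'-\gamma^*)^\top\big[\hat x-x^*\big]&\ge0 .
\end{aligned}
\end{equation}
The second line says that $x^*\le\hat x$ and
$(\hat x-x^*)^\top\gamma^*=0$. So \eqref{eq:fix} is the condition in the
multiplier rule for $S=\Psi$, $\varphi(y)=y^\top F(\beta^*)$ and
$g(y)=x(y)-\hat x$. It holds for some $\gamma^*\ge0$ exactly when $\beta^*$
is a v-GNE. By Proposition~\ref{prop:eq}, fixed points exist, and each has
the unique v-GNE as its bid vector.

\emph{Descent.} Let $\omega^*$ be any fixed point. Take $\omega'=\omega^*$ in
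\eqref{eq:step} and $\omega'=\omega^+$ in \eqref{eq:fix}, and add the four
inequalities. By \eqref{eq:clear},
\begin{multline*}
(\beta^+-\beta^*)^\top\big[R^{-1}(\beta^+-\beta)+A(\gamma-\gamma^*)\big]\\
+(\gamma^+-\gamma^*)^\top
\big[V^{-1}(\gamma^+-\gamma)-A(2\beta^+-\beta-\beta^*)\big]\\
\le-(\beta^+-\beta^*)^\top\big(F(\beta)-F(\beta^*)\big).
\end{multline*}
The right side is at most $\frac{\kappa_F}4\|\beta^+-\beta\|^2$ by
Lemma~\ref{lem:key}. On the left, write
$\gamma-\gamma^*=(\gamma^+-\gamma^*)-(\gamma^+-\gamma)$. The terms
$\pm(\beta^+-\beta^*)^\top A(\gamma^+-\gamma^*)$ cancel, and what remains is
\[
(\omega^+-\omega^*)^\top\Phi\,(\omega^+-\omega),\qquad
\Phi=\begin{bmatrix}R^{-1}&-A\\-A&V^{-1}\end{bmatrix}.
\]
As $\Phi$ is symmetric, twice this expression equals
$\|\omega^+-\omega^*\|_\Phi^2-\|\omega-\omega^*\|_\Phi^2
+\|\omega^+-\omega\|_\Phi^2$. Next, $\|Au\|\le\|u\|$ gives, for any
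$d=\col(u,z)$,
\[
\|d\|_\Phi^2-\frac{\kappa_F}2\|u\|^2\ge
\Big(\frac1{\bar\rho}-\bar\nu-\frac{\kappa_F}2\Big)\|u\|^2
+\frac{(\bar\nu\|u\|-\|z\|)^2}{\bar\nu}.
\]
By \eqref{eq:cond}, the quadratic form on the left is positive definite, so
it is at least $\varepsilon\|d\|^2$ for some $\varepsilon>0$. In particular,
$\|\cdot\|_\Phi$ is a norm. Taking $d=\omega^+-\omega$, we obtain
\begin{equation}\label{eq:descent}
\|\omega^+-\omega^*\|_\Phi^2+\varepsilon\|\omega^+-\omega\|^2
\le\|\omega-\omega^*\|_\Phi^2 .
\end{equation}

\emph{Rate and convergence.} Summing \eqref{eq:descent} along the iterates
gives
\[
\varepsilon\sum_{j=1}^k\|\omega^{j+1}-\omega^j\|^2
\le\|\omega^1-\omega^*\|_\Phi^2 .
\]
This proves \eqref{eq:rate} and shows that $\omega^{k+1}-\omega^k\to0$. The
iterates are bounded by \eqref{eq:descent}, so they have a cluster point,
which is a fixed point by continuity. Choose it as $\omega^*$ in
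\eqref{eq:descent}. Then $\|\omega^k-\omega^*\|_\Phi$ is nonincreasing for
$k\ge1$ and tends to zero along a subsequence. Hence $\omega^k\to\omega^*$.
\end{proof}

\end{document}
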